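\documentclass{article}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}
\title{A short proof of the Edgeworth expansions\\ for smoothed nonparametric tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The main result of Maesono, Moriyama and Lu says that their kernel smoothed sign and Wilcoxon statistics have null Edgeworth expansions with remainder $o(n^{-1})$ which are free of the parent distribution. We give a short direct proof of both expansions. The smoothed Wilcoxon statistic turns out to be exactly linear in the signs of the observations, with weights close to the ordinary ranks. One lemma on products of cosines then treats both tests, and no Edgeworth theory for $U$-statistics or kernel estimators is used. The proof needs less smoothness than was assumed before. It also corrects the two $n^{-1}$ coefficients, and shows that a positivity condition on the density is missing from the statement for the sign test.
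\end{abstract}

\section{Introduction}
\label{intro}

Consider a random sample $X_1,\dots,X_n$ from $F(x-\theta)$, where $F$ has an even density $f$, and the problem of testing $H_0:\theta=0$ against $H_1:\theta>0$. Two classical statistics for this problem are the sign and Wilcoxon's signed rank statistics
$$S=\sum_{i=1}^nI(X_i\geq0),\qquad W=\sum_{1\leq i\leq j\leq n}I(X_i+X_j\geq0)$$
(see H\'ajek et al.~\cite{hajek}). Their $p$-values are discontinuous in the data, and for this reason Maesono et al.~\cite{mml} replaced the indicators by an integrated kernel. Let $k$ be an even integrable function with $\int k=1$, which may take negative values. Put $K(t)=\int_{-\infty}^tk(u)du$, and let $h=h_n\to0$ be a positive bandwidth. Since $K(t)=1-K(-t)$, their statistics are
$$\widetilde S=\sum_{i=1}^nK\Bigl(\frac{X_i}{h}\Bigr),\qquad
\widetilde W=\sum_{1\leq i\leq j\leq n}K\Bigl(\frac{X_i+X_j}{2h}\Bigr).$$
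The null distributions now depend on $F$. The main result of \cite{mml}, stated there as Theorem 3 for $\widetilde S$ and Theorem 9 for $\widetilde W$, is that after standardization they have Edgeworth expansions with remainder $o(n^{-1})$ in which $F$ does not appear.

For $\widetilde S$, Maesono et al.~\cite{mml} take the validity of the expansion from Garc\'{\i}a-Soid\'an et al.~\cite{garcia} and Huang \& Maesono~\cite{huang}. For $\widetilde W$, they form the Hoeffding decomposition, appeal to a modification of the theorem of Bickel et al.~\cite{bgz} on $U$-statistics, and evaluate seven moments of the projections. The difficulty of this route lies in the general theorem. Bentkus et al.~\cite{bentkus} showed that moment conditions and Cram\'er's condition do not suffice for a remainder $o(n^{-1})$. Bickel et al.~\cite{bgz} add a condition on eigenvalues. G\"otze \& Bloznelis~\cite{gb} allow kernels which vary with $n$, and their proof uses a Littlewood--Offord inequality in Banach spaces.

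For ordinary signed rank statistics there is an older method. Given the absolute values of the observations, such a statistic is a weighted sum of independent signs. The expansion of $W$ was studied by Fellingham \& Stoker~\cite{fs} and Pr\'a\v{s}kov\'a~\cite{praskova}. Albers et al.~\cite{abz} treated general scores, and showed that the spread of the scores can take the place of Cram\'er's condition. Our Lemma 1 is a simple variant of their argument, and we prove it in full. What we add is the observation that this method applies to $\widetilde W$: smoothing preserves the linearity in the signs exactly, and it moves each rank by only $o(\sqrt n)$. Besides calculus, the proof uses the inequalities of Bernstein and Esseen.

The two theorems of \cite{mml} cannot be proved exactly as printed. The coefficients $-1/24$ and $-7/20$ must be $1/12$ and $3/20$, and the expansion of $\widetilde S$ can fail when $f(0)=0$ (Remarks 2 and 3). We prove them with these coefficients, and with $f(0)>0$ for $\widetilde S$; all our other assumptions follow from those of \cite{mml}. The intermediate expansion \cite[Theorem 7]{mml}, which is stated for general $\theta$ and has coefficients depending on $F$, is not needed, and we do not reprove it. All references to \cite{mml} are to the arXiv version of October 2016.

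Section 2 deals with first order equivalence and with the expansion of $\widetilde S$. Section 3 gives the linear representation of $\widetilde W$ and its expansion. In Section 4 the corrected formulas are set against the simulations of \cite{mml}. The proofs are in the Appendices.

\section{Asymptotic properties and the smoothed sign test}
\label{sect:sign}

Put
$$\ell(x)=2K\Bigl(\frac{x}{2h}\Bigr)-1,\qquad \Delta(x)=\ell(x)-\sgn(x).$$
Both functions are odd and bounded uniformly in $n$, and
\begin{equation}
|\Delta(x)|\leq\int_{|u|>|x|/(2h)}|k(u)|du.\label{tail}
\end{equation}
In this notation
\begin{equation}
2\widetilde S-n=\sum_{i=1}^n\ell(2X_i),\qquad
2\widetilde W-\frac{n(n+1)}2=\sum_{i\leq j}\ell(X_i+X_j).\label{odd}
\end{equation}
Almost surely, the same formulas hold for $S$ and $W$ with $\sgn$ in place of $\ell$. Since $\Delta\to0$ pointwise, the first order equivalence \cite[Theorems 2 and 6]{mml} needs neither smoothness of $f$ nor a rate for $h$. We write $E_\theta$ and $V_\theta$ for expectation and variance.

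\begin{theorem}
Let $0<F(\theta)<1$, and let $(T,\widetilde T)$ be either $(S,\widetilde S)$ or $(W,\widetilde W)$. Then
$$E_\theta\Biggl\{\frac{T-E_\theta(T)}{\sqrt{V_\theta(T)}}-\frac{\widetilde T-E_\theta(\widetilde T)}{\sqrt{V_\theta(\widetilde T)}}\Biggr\}^2\to0 .$$
\end{theorem}
The condition on $F(\theta)$ excludes only the case where $S$ and $W$ are constant.

We turn to the null distributions. The expansions use the first of the following conditions. The second serves only to evaluate the variances.
\begin{itemize}
\item[(A)] $f$ is Lipschitz (hence bounded), $\int u^2|k(u)|du<\infty$ and $h=o(n^{-1/4})$.
\item[(B)] $f^{(3)}$ exists and is bounded, and $\int u^4|k(u)|du<\infty$.
\end{itemize}

\noindent
{\bf Remark 1} If a function on the line and its $r$-th derivative are bounded, so are all the derivatives in between (the Landau--Kolmogorov inequality). Applying this to $F$, we see that a bound on $f^{(3)}$, $f^{(4)}$ or $f^{(5)}$, as assumed in \cite{mml}, gives what both (A) and (B) require of $f$. Condition (A) also admits the double exponential density.\\

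Under $H_0$ write $X_i=\varepsilon_iY_i$ with $Y_i=|X_i|$. The signs $\varepsilon_i$ are independent, uniform on $\{-1,1\}$, and independent of $Y=(Y_1,\dots,Y_n)$. By (\ref{odd}),
\begin{equation}
2\widetilde S-n=\sum_{i=1}^n\varepsilon_i\,\ell(2Y_i),\label{linS}
\end{equation}
so that $E_0(\widetilde S)=n/2$ exactly. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put
$$H_3(x)=x^3-3x,\qquad A_{1,j}=\int K(u)k(u)u^jdu .$$

\begin{theorem}
Assume {\rm(A)}.\\
{\rm(i)} Let $f(0)>0$ and $nh/\log n\to\infty$. If $s_n>0$ and $s_n^2=V_0(\widetilde S)+o(1)$, then uniformly in $x$
\begin{equation}
P_0\Bigl(\frac{\widetilde S-n/2}{s_n}\leq x\Bigr)=\Phi(x)+\frac1{12n}\phi(x)H_3(x)+o(n^{-1}).\label{edgeS}
\end{equation}
{\rm(ii)} If {\rm(B)} holds, then
$$V_0(\widetilde S)=\frac n4-2nhf(0)A_{1,1}-\frac{nh^3}3f''(0)A_{1,3}+o(1).$$
In particular $s_n=\sqrt n/2$ is allowed in {\rm(i)} when $A_{1,1}=0$ and either $A_{1,3}=0$ or $h=o(n^{-1/3})$.
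\end{theorem}

Part (i) covers the bandwidths $h=cn^{-d}$, $\frac14<d<\frac12$, of \cite[Theorem 3]{mml}, and part (ii) gives the variance formulas of \cite[Theorem 4]{mml}.\\

\noindent
{\bf Remark 2} The coefficient $-1/24$ in \cite[Theorem 3]{mml} results from using the fourth moment of a sign, which is $1$, in place of its fourth cumulant, which is $-2$. That theorem also has no condition on $f(0)$, and without one it is false for any coefficient. Take $f(x)=x^2\phi(x)$, a kernel supported by $[-1,1]$, and $h=n^{-2/5}$. Then $P_0(\min_iY_i\leq h)=O(nh^3)\to0$. The event $\min_iY_i>h$ is independent of $S$, and on it $\widetilde S=S$. Hence $\widetilde S$ has an atom of order at least $n^{-1/2}$, and no continuous function approximates its distribution function uniformly within $o(n^{-1})$.

\section{Smoothed Wilcoxon's signed rank test}
\label{sect:wilcoxon}

An odd function of two signs is linear in them. Explicitly, for $\varepsilon,\varepsilon'\in\{-1,1\}$,
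$$\ell(\varepsilon x+\varepsilon'y)=\varepsilon\,\frac{\ell(x+y)+\ell(x-y)}2+\varepsilon'\,\frac{\ell(y+x)+\ell(y-x)}2 ,$$
as one checks in each of the four cases. Let us put
$$r_{ii}=\ell(2Y_i),\qquad r_{ij}=\frac{\ell(Y_i+Y_j)+\ell(Y_i-Y_j)}2\quad(j\neq i),\qquad \widetilde R_i=\sum_{j=1}^nr_{ij}.$$
Then (\ref{odd}) becomes the exact identity
\begin{equation}
2\widetilde W-\frac{n(n+1)}2=\sum_{i=1}^n\varepsilon_i\widetilde R_i ,\label{linW}
\end{equation}
in which the weights depend on $Y$ only. In particular $E_0(\widetilde W)=n(n+1)/4$ and $4V_0(\widetilde W)=E_0\sum_i\widetilde R_i^2$.

If $\ell$ is replaced by $\sgn$, then almost surely $r_{ij}$ becomes $I_{ij}=I(Y_j\leq Y_i)$ and $\widetilde R_i$ becomes the rank $R_i=\sum_jI_{ij}$ of $Y_i$. So (\ref{linW}) extends the classical identity between the two forms of Wilcoxon's statistic. (Smoothed ranks of a similar form are used in regression; see Tasdan~\cite{tasdan}.) The ranks are a permutation of $1,\dots,n$ whatever $F$ is, and we shall see that $\widetilde R_i-R_i=o(\sqrt n)$ outside a negligible event. This is why $F$ drops out of the expansion.

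\begin{theorem}
Assume {\rm(A)}.\\
{\rm(i)} If $s_n>0$ and $s_n^2=V_0(\widetilde W)+o(n^2)$, then uniformly in $x$
\begin{equation}
P_0\Bigl(\frac{\widetilde W-n(n+1)/4}{s_n}\leq x\Bigr)=\Phi(x)+\frac3{20n}\phi(x)H_3(x)+o(n^{-1}).\label{edgeW}
\end{equation}
{\rm(ii)} If {\rm(B)} holds and $\int u^2k(u)du=0$, then
$$V_0(\widetilde W)=\frac{n^3}{12}+\frac{n^2}8+o(n^2).$$
Hence {\rm(\ref{edgeW})} holds with $s_n=\sqrt{n^3/12+n^2/8}$.
\end{theorem}

By Remark 1, part (ii) contains the corrected form of \cite[Theorem 9]{mml}, where $f^{(5)}$ is bounded, $k$ is of fourth order and $h=o(n^{-1/4})$. No lower bound on $h$ and no condition on $f(0)$ are needed here.\\

\noindent
{\bf Remark 3} The correction term in \cite[Theorem 9]{mml} is printed as $-\frac7{20}H_3(x)$. The formulas which follow it show that a factor $\phi(x)/n$ and a remainder $o(n^{-1})$ are intended. The coefficient comes from the value $2/15$ given to the moment called $b_3$ there. The limit of that moment of the Hoeffding projections is $E(\frac16-\frac12U^2)^2=1/45$, with $U$ uniform on $(-1,1)$, and with this value the formula of \cite{mml} also gives $3/20$. As a further check, $h$ may tend to zero arbitrarily fast, so the coefficient must be that of $W$. The standardized fourth cumulant of $W$ is $-2\sum j^4/(\sum j^2)^2\sim-18/(5n)$, and $18/(5\cdot24)=3/20$.

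\section{Comparison with simulation}
\label{sect:simul}

We have not run new simulations. Table \ref{tab1} takes the upper tail probabilities at the $0.99$ normal quantile from Tables 4 and 5 of \cite{mml}, which are based on 100,000 replications, and adds the values of (\ref{edgeS}) and (\ref{edgeW}). All the simulated probabilities are below the nominal $0.01$, as the corrected signs predict, and each is closer to our value than to the approximation reported in \cite{mml}. At the $0.95$ quantile the correction terms are smaller than the simulation error, so we omit that case.

\begin{table}[ht]
\caption{Upper tail probabilities at nominal level $0.01$ \label{tab1}}
\begin{center}
\begin{tabular}{c|c|ccc|cc}\hline
&&\multicolumn{3}{c|}{simulated in \cite{mml}}&\multicolumn{2}{c}{approximation}\\
&$n$&normal&logistic&double exp.&in \cite{mml}&here\\\hline
$\widetilde S$&30&0.00842&0.00937&0.00908&0.01021&0.00958\\
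&50&0.00920&0.00901&0.00904&0.01012&0.00975\\
&100&0.00962&0.00954&0.00990&0.01006&0.00988\\\hline
$\widetilde W$&30&0.00847&0.00853&0.00864&0.01123&0.00925\\
&50&0.00918&0.00938&0.00871&0.01074&0.00955\\
&100&0.00953&0.00962&0.00954&0.01037&0.00978\\\hline
\end{tabular}
\end{center}
\end{table}

\section{Appendices}

{\bf Proof of Theorem 1} Almost surely $2(\widetilde S-S)=\sum_i\Delta(2X_i)$ and $2(\widetilde W-W)=\sum_{i\leq j}\Delta(X_i+X_j)$. By (\ref{tail}) and bounded convergence, the summands have second moment $o(1)$. Only $O(n^3)$ pairs of summands in the second sum share an index. Hence $V_\theta(\widetilde S-S)=o(n)$ and $V_\theta(\widetilde W-W)=o(n^3)$.

Put $p=F(\theta)$ and $g(x)=P_\theta(x+X_2>0)$. Then $V_\theta(S)=np(1-p)$, and counting covariances gives $V_\theta(W)=n^3V_\theta\{g(X_1)\}+O(n^2)$. With $\rho=P_\theta(X_1+X_2>0\mid X_1>0>X_2)$, the means of $g(X_1)$ given $X_1>0$ and given $X_1<0$ are $p+(1-p)\rho$ and $p\rho$. They differ, so $V_\theta\{g(X_1)\}>0$. Thus $V_\theta(\widetilde T-T)=o(V_\theta(T))$ in both cases. Now apply $\bigl\|u/\|u\|-v/\|v\|\bigr\|\leq2\|u-v\|/\|u\|$ in $L^2$ to the centered statistics.\\

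From here on we work under $H_0$ and (A). We say that a relation holds \emph{with high probability} if it holds on an event which is determined by $Y$ and has probability $1-O(n^{-2})$, with nonrandom bounds for its $O$ and $o$ terms.

\begin{lemma}
Let $w_1,\dots,w_n$ be functions of $Y$ with $|w_i|\leq C/\sqrt n$. Put $Z=\sum\varepsilon_iw_i$, $B=\sum w_i^2$ and $\chi_n(t)=Ee^{\mathrm{i}tZ}=E\prod_i\cos(tw_i)$. Suppose that, for a constant $\gamma$,
\begin{itemize}
\item[{\rm(a)}] $EB=1+o(n^{-1})$;
\item[{\rm(b)}] with high probability, $B=1+o(n^{-1/2})$ and $n\sum w_i^4=\gamma+o(1)$;
\item[{\rm(c)}] for all fixed $\delta,M>0$, $\chi_n(t)=O(n^{-2})$ uniformly in $\delta\sqrt n\leq t\leq Mn$.
\end{itemize}
Then uniformly in $x$
$$P(Z\leq x)=\Phi(x)+\frac{\gamma}{12n}\phi(x)H_3(x)+o(n^{-1}).$$
\end{lemma}

\noindent
{\bf Proof of Lemma 1} Conditioning on the event in (b) leaves the signs independent of $Y$, and changes $P(Z\leq x)$, $EB$ and $\chi_n(t)$ by $O(n^{-2})$ uniformly. So we may assume that the relations in (b) always hold.

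Let $\Psi_n=\Phi+\gamma\phi H_3/(12n)$. The Fourier transform of $\Psi_n'$ is $\psi_n(t)=e^{-t^2/2}\{1-\gamma t^4/(12n)\}$. Since $\chi_n$ and $\psi_n$ are even, Esseen's smoothing inequality (Feller~\cite[Section XVI.3]{feller}) reads
\begin{equation}
\sup_x|P(Z\leq x)-\Psi_n(x)|\leq\frac2\pi\int_0^{Mn}\frac{|\chi_n(t)-\psi_n(t)|}{t}dt+\frac{24\sup|\Psi_n'|}{\pi Mn}.\label{esseen}
\end{equation}
For $|v|\leq1$ we have $v^2/2\leq-\log\cos v=v^2/2+v^4/12+O(v^6)$. Hence, for $0\leq t\leq\sqrt n/C$ and large $n$, $\prod_i\cos(tw_i)=e^{-t^2/2-z}$ with
$$z=\frac{t^2}2(B-1)+\frac{t^4}{12n}\{\gamma+o(1)\}+O\Bigl(\frac{t^6}{n^2}\Bigr),\qquad z\geq\frac{t^2}2(B-1)\geq-\frac{t^2}4 .$$
By (a) and (b), both $|Ez-\gamma t^4/(12n)|$ and $z^2$ are at most $o(n^{-1})(t^2+t^{12})$. Since $|e^{-z}-1+z|\leq z^2e^{t^2/4}$, we get
$$|\chi_n(t)-\psi_n(t)|\leq o(n^{-1})(t^2+t^{12})e^{-t^2/4}.$$
This range of $t$ therefore contributes $o(n^{-1})$ to (\ref{esseen}). On the rest of the range $\psi_n$ is exponentially small, so by (c) the contribution is $O(n^{-2}\log n)$. Finally $\sup|\Psi_n'|$ is bounded and $M$ is arbitrary, which proves the lemma.\\

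Three elementary facts are used to check (a)--(c). First, (\ref{tail}) gives $\int|\Delta(x)|dx\leq4h\int|uk(u)|du$. As $f$ is bounded,
\begin{equation}
E|\Delta(2X_1)|=O(h),\qquad\sup_xE|\Delta(x+X_1)|=O(h).\label{small}
\end{equation}
Second, if $\xi_j$ are independent, $|\xi_j-E\xi_j|\leq b$ and $\sum V(\xi_j)\leq v$, then Bernstein's inequality \cite[Section 2.8]{blm} bounds $P(|\sum(\xi_j-E\xi_j)|\geq x)$ by $2\exp\{-x^2/(2v+2bx/3)\}$. For at most $n$ uniformly bounded variables with $E|\xi_j|=O(h)$ we may take $v=O(n^{3/4})$, and so for some $c>0$
\begin{equation}
P\Bigl(\Bigl|\sum_j(\xi_j-E\xi_j)\Bigr|\geq n^{2/5}\Bigr)\leq2\exp(-cn^{1/20}).\label{bern}
\end{equation}
Third, for each $\delta>0$ the function
$$J(s)=\int_0^1\sin^2(sv)dv=\frac12-\frac{\sin2s}{4s}$$
is bounded away from zero on $s\geq\delta$.\\

\noindent
{\bf Proof of Theorem 2} (i) In view of (\ref{linS}), we apply Lemma 1 with $w_i=a_i/\sigma$, where $a_i=\ell(2Y_i)=1+\Delta(2Y_i)$ and $\sigma=2s_n$. For $q=2,4$ the variables $a_i^q-1$ are independent and bounded, and $E|a_i^q-1|=O(h)$ by (\ref{small}). Thus $\sigma^2=nEa_1^2+o(1)\sim n$, which gives (a) and the bound on $w_i$. By (\ref{bern}), $\sum a_i^q=nEa_1^q+O(n^{2/5})$ with high probability, which gives (b) with $\gamma=1$.

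For (c), let $t\geq\delta\sqrt n$ and $\tau=t/\sigma$, so that $\tau\geq\delta/2$ for large $n$. We have $a_1=L(Y_1/h)$, where $L=2K-1$ is absolutely continuous, $L(0)=0$ and $L(\infty)=1$. Whether or not $L$ is monotone, the chain rule gives
$$\int_0^\infty\sin^2\{\tau L(v)\}L'(v)dv=J(\tau)\geq2\eta,$$
where $\eta>0$ depends only on $\delta$. Choose $N$ so large that the integral of $|L'|$ over $\{v>0:v>N\mbox{ or }|L'(v)|>N\}$ is at most $\eta$. Then $\int_0^N\sin^2\{\tau L(v)\}dv\geq\eta/N$. For large $n$, the density $2hf(hv)$ of $Y_1/h$ is at least $hf(0)$ on $[0,N]$. Hence $E\sin^2(\tau a_1)\geq\eta'h$ with $\eta'=\eta f(0)/N$, and by the Cauchy--Schwarz inequality
$$|\chi_n(t)|=|E\cos(\tau a_1)|^n\leq(1-\eta'h)^{n/2}=O(n^{-2}),$$
because $nh/\log n\to\infty$.

(ii) We have $V_0(\widetilde S)=n\{EK^2(X_1/h)-\frac14\}$, and by Fubini's theorem
$$EK^2(X_1/h)=\int2K(u)k(u)\{1-F(hu)\}du .$$
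Insert $F(y)=\frac12+f(0)y+\frac16f''(0)y^3+O(y^4)$, and use $\int2Kk=1$ and $nh^4\to0$.\\

\noindent
{\bf Proof of Theorem 3} (i) We first compare $\widetilde R_i$ with $R_i$. Put $d_{ij}=r_{ij}-I_{ij}$. Almost surely
$$d_{ii}=\Delta(2Y_i),\qquad d_{ij}=\frac{\Delta(Y_i+Y_j)+\Delta(Y_i-Y_j)}2\quad(j\neq i).$$
Given $Y_i$, the variables $d_{ij}$ $(j\neq i)$ are independent and bounded. Since $X_j$ equals $Y_j$ or $-Y_j$ with equal probabilities, (\ref{small}) gives $E(|d_{ij}|\mid Y_i)=O(h)$ uniformly, and $E(d_{ij}\mid Y_i)=m(Y_i)$, where
\begin{equation}
m(x)=E\Delta(x+X_1)=2\int k(u)\{F(x-2hu)-F(x)\}du .\label{bias}
\end{equation}
As $f$ is Lipschitz and $k$ is even, $\sup|m|=O(h^2)=o(n^{-1/2})$. Apply (\ref{bern}) given $Y_i$, and sum the exceptional probabilities over $i$. With high probability,
\begin{equation}
\max_i|\widetilde R_i-R_i|\leq O(1)+n\sup|m|+n^{2/5}=o(\sqrt n).\label{close}
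\end{equation}

In view of (\ref{linW}), we now apply Lemma 1 with $w_i=\widetilde R_i/\sigma$ and $\sigma=2s_n$. Since the $R_i$ are a permutation of $1,\dots,n$, (\ref{close}) implies
$$\sum_i\widetilde R_i^2=\frac{n^3}3+o(n^{5/2}),\qquad\sum_i\widetilde R_i^4=\frac{n^5}5+o(n^5).$$
We always have $\widetilde R_i=O(n)$, and therefore
$$\sigma^2=E\sum_i\widetilde R_i^2+o(n^2)=\frac{n^3}3+o(n^{5/2}).$$
This gives the bound on $w_i$, condition (a), and condition (b) with $\gamma=9/5$. Note that $\gamma/12=3/20$.

For (c), let $\delta\sqrt n\leq t\leq Mn$ and $\tau=t/\sigma$. Then $\tau=O(n^{-1/2})$, and $n\tau\geq\delta$ for large $n$. On the event (\ref{close}) we have $\tau\widetilde R_i=\tau v+o(1)$, uniformly in $i$ and in $v\in[R_i-1,R_i]$. Hence
$$\sum_i\sin^2(\tau\widetilde R_i)=\int_0^n\sin^2(\tau v)dv+o(n)=n\{J(n\tau)+o(1)\}\geq\eta n$$
for some $\eta>0$ and all large $n$. Since $|\cos y|\leq\exp(-\frac12\sin^2y)$, we obtain $|\chi_n(t)|\leq e^{-\eta n/2}+O(n^{-2})$. This proves (\ref{edgeW}).

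(ii) Now the first three moments of $k$ vanish and $F^{(4)}$ is bounded, so Taylor's formula in (\ref{bias}) gives $\sup|m|=O(h^4)=o(n^{-1})$. We have
$$4V_0(\widetilde W)-\sum_{j=1}^nj^2=E\sum_i(\widetilde R_i^2-R_i^2)=\sum_{i,j,l}E(r_{ij}r_{il}-I_{ij}I_{il}).$$
There are $O(n^2)$ terms with a repeated index, and each is $O(E|d_{ij}|+E|d_{il}|)=O(h)$. If $i,j,l$ are distinct, put $G=E(I_{ij}\mid Y_i)\in[0,1]$. By conditional independence the term equals $E[\{G+m(Y_i)\}^2-G^2]=o(n^{-1})$. The whole sum is therefore $o(n^2)$. Since $\sum j^2=n^3/3+n^2/2+n/6$, the theorem follows.

\end{document}
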